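# Aged Contrast: A Sharp Participation Threshold for Federated Self-supervised Learning with Shared Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated self-supervised learning (FedSSL), clients can contrast their data with that of other clients by sharing correlation matrices of representations. This is the mechanism of FedSC (Jing et al., 2024). Under partial participation most stored matrices are old, and the existing analysis treats their age as a lower-order error. We determine how much aging the mechanism tolerates for a linear encoder on whitened features.

Suppose that $S$ of $J$ clients take $E$ local steps of size $\eta$ in each round, and let $\tau=2\eta EJ/S$. For large $J$, each eigenvalue $\lambda_i$ of the augmentation graph produces *echoes* $\lambda_i-k/\tau$, which compete with the true eigenvalues for the $H$ output dimensions. Training has an attractor that keeps exactly the features whose eigenvalues are among the $H$ largest of this enlarged spectrum.

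If $\tau(\lambda_1-\lambda_H)<1$, FedSC approaches the centralized optimum from almost every initialization. If $\tau(\lambda_1-\lambda_H)>1$, it loses features from generic large initializations and has an explicit error floor, even with identical clients. For large $\tau$ the encoder collapses to rank one while the server's matrix keeps full rank. The number of surviving features is the same for every convex spectral penalty in a broad class, so changing the penalty cannot improve the threshold.

## 1 Introduction

Contrastive self-supervised learning (SSL) pulls together two views of one sample and pushes apart different samples. The spectral contrastive (SC) objective is among its best understood forms, since its minimizers span the leading eigenfunctions of the augmentation graph (HaoChen et al., 2021).

In federated learning, the samples to be pushed apart belong to different clients. Jing et al. (2024) observed that the SC objective couples the clients only through an $H\times H$ correlation matrix. Their algorithm, FedSC, keeps one such matrix per client on the server and refreshes it when that client is sampled. They prove an $\mathcal O(1/\sqrt T)$ stationarity bound after $T$ rounds, up to sampling and privacy terms. The aging of the matrices enters at order $1/T$.

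However, a typical stored matrix is $J/S$ rounds old, and $J/S$ can be very large. The *basic difficulty* is that the objective is invariant under rotations of the representation, whereas an old matrix records one particular orientation. An encoder can evade its old negatives by rotating. A single rotating feature then fills several dimensions of the server's matrix and keeps other features out of them. Table 1 compares our analysis of this effect with the closest earlier results.

**Table 1.** Analyses of learning with a lagging correlation matrix.

| | Dynamics | Type of result | Behavior at large lag |
|---|---|---|---|
| Pehlevan et al. (2018) | similarity matching | local threshold | linear instability |
| Jing et al. (2024) | FedSC | upper bound | not addressed |
| Lipshutz and Lipshutz (2026) | similarity matching | global, at one lag | not addressed |
| This work | FedSC and its spectral variants | global threshold | attractor with exact rank |

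**Contribution.** Our results are as follows.

- We prove a lower bound for a class of convex spectral penalties that includes SC. Above the threshold $\tau(\lambda_1-\lambda_H)=1$, each has a rank-deficient attractor. Its rank is explicit and does not depend on the penalty.
- We prove that the SC penalty attains this threshold. Below it, almost every initialization leads to a global minimizer.
- We transfer both statements to the stochastic algorithm, for every partition of the data, with mini-batches and differential privacy (DP) noise, over exponentially many rounds.
- We deduce that the convergence bound of Jing et al. cannot hold uniformly in the number of clients. With $\eta=1/\sqrt{TE}$, the error can still be constant at $T=E(J/S)^2$.

## 2 Related Works

**Federated self-supervised learning.** Louizos et al. (2024) restore inter-client information through a client-identification loss. Chen et al. (2026) compare the sensitivity of distributed SSL methods to non-i.i.d. data. The failure studied here does not need heterogeneity.

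**Old negatives.** He et al. (2020) introduce a momentum encoder to keep queued negatives consistent. Closest to our setting, Guo et al. (2025) train the SC objective against a moving average of the correlation matrix. They report collapse on ImageNet when they remove both their triangular update and their target network. That observation is empirical, and our theorems do not cover their architecture.

**Two-timescale dynamics.** For SC, our limiting flow is a gradient descent–ascent flow. Fiez and Ratliff (2020) study the local stability of such flows. Pehlevan et al. (2018) compute local stability thresholds for Hebbian networks, and Appendix D repeats their type of calculation for our flow. Lipshutz and Lipshutz (2026) prove global stability for one of these networks at a particular ratio of learning rates. To our knowledge, the echo spectrum and the resulting global threshold are new.

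**Techniques.** We borrow average Lyapunov functions from the theory of permanence (Hofbauer, 1981; Schreiber, 2000). We also use the QR form of isospectral flows (Symes, 1982; Brockett, 1991) and the ODE method of stochastic approximation (Benaïm, 1999).

## 3 Preliminaries: FedSC with Partial Participation

Let $z(x)\in\mathbb R^H$ be the encoder, and let $x,x^+$ be independent augmentations of one sample. Put $R=\mathsf E\,z(x)z(x)^\top$ and $R^+=\mathsf E\,z(x)z(x^+)^\top$. The SC objective is
$$\mathcal L=-\operatorname{Tr}R^++\tfrac12\|R\|^2 .$$
Unmarked matrix norms are Frobenius norms. There are $J$ clients of equal weight $q=1/J$, and a subscript $j$ restricts an expectation to client $j$.

In round $t$, FedSC draws a uniformly random set $\mathcal J^t$ of $S$ clients, independently of the past. Each sampled client replaces its entry in the server's table by an unbiased estimate of its current $R_j$, plus independent $\mathcal N(0,\sigma^2)$ noise in each entry. In round 1, all clients do so. Let $\bar R_{-j}$ be the average of the other $J-1$ entries. Each sampled client then takes $E$ mini-batch gradient steps of size $\eta$ on
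$$-\operatorname{Tr}R_j^++\tfrac q2\|R_j\|^2+(1-q)\operatorname{Tr}(R_j\bar R_{-j}),\tag{1}$$
and the server averages the returned weights. As in the convergence theorem of Jing et al., the clipping level is high enough to be inactive.

## 4 Problem Formulation

**Assumption 4.1.** The encoder is $z(x)=W\phi(x)$, where $W\in\mathbb R^{H\times N}$, $N\ge H\ge2$, and $\phi$ is bounded. Over the union of the clients,
$$\mathsf E\,\phi(x)\phi(x)^\top=I,\qquad \mathsf E\,\phi(x)\phi(x^+)^\top=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),$$
with $1=\lambda_1>\dots>\lambda_N\ge0$ and $\lambda_H>0$.

For example, $\phi$ may list the eigenfunctions of a finite augmentation graph with simple spectrum, in which case the encoder is unrestricted. Every such $\Lambda$ occurs. Take samples uniform on $\{\pm1\}^{N-1}$, let augmentation flip coordinate $i$ independently with probability $(1-\sqrt{\lambda_i})/2$, and set $\phi(x)=(1,x_2,\dots,x_N)$.

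Column $w_i$ of $W$ carries feature $i$. We have
$$\mathcal L(W)=\tfrac12\|W^\top W-\Lambda\|^2-\tfrac12\|\Lambda\|^2,\tag{2}$$
so the minimizers satisfy $W^\top W=\operatorname{diag}(\lambda_1,\dots,\lambda_H,0,\dots,0)$.

To see whether another penalty could do better, we allow $\frac12\|R\|^2$ to be replaced by the trace of a convex function of $R$ with derivative $f$. The last two terms of (1) are then replaced by $\operatorname{Tr}\big(R_jf(\tfrac12(\bar R_{-j}+\bar R_{-j}^\top))\big)$, where $f$ acts on eigenvalues.

**Assumption 4.2.** The *contrast* $f:\mathbb R\to\mathbb R$ is smooth and nondecreasing, with $f(0)<\lambda_H$ and $\sup f>1$.

The two inequalities allow the $H$-th feature to grow from zero and prevent the first from growing without bound. FedSC corresponds to $f(u)=u$. Other examples are:

- any reweighting $f(u)=cu$ with $c>0$;
- the whitening penalty $f(u)=1+c(u-1)$ with $c\ge1$;
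- the log-determinant penalty $f(u)=2-1/(u+c)$ on $u\ge0$, with $0<c\le\frac12$.

Define the **staleness**
$$\tau=2\eta EJ/S .$$
Let $M$ be the average of the table, and let one round last time $2\eta E$. As $J\to\infty$ with $\tau$ fixed, the algorithm follows
$$\dot W=W\Lambda-f(M)W,\qquad \tau\dot M=WW^\top-M .\tag{3}$$
Theorem 6.3 makes this precise. The state is $p=(W,M)$ with $M\succeq0$, and $p_t$ is the solution at time $t$. Since round 1 fills the whole table, an initialization $W$ corresponds to the state $p(W)=(W,WW^\top)$.

## 5 Echo Eigenvalues: How Aging Removes Features

### 5.1 A Rotating Example

Take $H=2$, $f(u)=u$ and $\tau>1$. Let $O(t)$ be the rotation by angle $\omega t$, where $\omega^2=(\tau-1)/(2\tau^2)$. Substitution shows that
$$w_1=\sqrt{2-1/\tau}\;Oe_1,\qquad w_i=0\ \ (i>1),\qquad M=O\begin{pmatrix}1&-\omega\\-\omega&1-1/\tau\end{pmatrix}O^\top$$
solves (3). The encoder has rank one, yet $M$ is positive definite. In the rotating frame, a small second feature $v=O^\top w_2$ obeys, to first order,
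$$\dot v=\lambda_2v-\begin{pmatrix}1&-2\omega\\0&1-1/\tau\end{pmatrix}v .$$
It decays when $\lambda_2<1-1/\tau$. The past of feature 1 therefore acts like an additional feature with eigenvalue $1-1/\tau$.

### 5.2 The Echo Spectrum

In general, define
$$\ell_{i,k}=\lambda_i-k/\tau,\qquad 1\le i\le N,\quad 0\le k<H .$$
Let $\gamma$ be the difference between the $H$-th and $(H+1)$-th largest of these numbers. We assume $\gamma>0$, which excludes only finitely many $\tau$. Let $I_*$ index the $H$ largest, and let $\ell_*$ be their sum.

The set has the form $I_*=\{(i,k):i\le r,\ k<n_i\}$, where $n_i\ge1$ and $n_1+\dots+n_r=H$. Counting the entries that are at least $\lambda_m$ gives
$$r=\max\Big\{m:\ m+\sum_{i<m}\lfloor\tau(\lambda_i-\lambda_m)\rfloor\le H\Big\}.\tag{4}$$
Thus $r=H$ exactly when $\tau(1-\lambda_H)<1$, and $r=1$ exactly when $\tau(1-\lambda_2)>H-1$. If the eigenvalues have constant spacing $\Delta$, then $r\le1+\sqrt{2H/(\tau\Delta)}$.

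## 6 Theoretical Analysis

This section establishes three facts.

- Formula (4) is the rank of an attractor of (3), for every contrast.
- For SC, this attractor is optimal when $r=H$ and has an error floor when $r<H$.
- The stochastic algorithm reaches the attractor and stays near it.

### 6.1 A Lower Bound for Every Contrast

**Theorem 6.1.** *Let Assumptions 4.1 and 4.2 hold, and let $\gamma>0$. There are an open set of states $\mathcal U$ and a nonempty compact invariant set $\mathcal A\subset\mathcal U$ such that $\operatorname{dist}(p_t,\mathcal A)\to0$ uniformly on compact subsets of $\mathcal U$. At every point of $\mathcal A$,*
$$w_1,\dots,w_r\ \text{are linearly independent},\qquad w_i=0\ \ (i>r),\qquad M\succ0 .$$
*Moreover, Lebesgue-almost every $W$ has the following properties.*

1. *If $r=H$, then $p(W)\in\mathcal U$.*
2. *If $\sup f=\infty$, then $p(sW)\in\mathcal U$ for all sufficiently large $s$.*
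3. *For all sufficiently large $\tau$, we have $r=1$ and $p(W)\in\mathcal U$.*

Part 3 places no condition on the scale of the initialization. In the hypercube example, $r=1$ means that the encoder ignores its input. Since $M\succ0$, the rank of the server's matrix does not reveal the loss.

### 6.2 Optimality and Error Floor of the SC Contrast

**Theorem 6.2.** *In Theorem 6.1, let $f(u)=u$.*

*(a) If $\tau(1-\lambda_H)<1$, then $W$ is a global minimizer of $\mathcal L$ at every point of $\mathcal A$.*

*(b) If $\tau(1-\lambda_H)>1$, then $\mathcal L-\min\mathcal L\ge\frac12\sum_{r<i\le H}\lambda_i^2$ on $\mathcal A$. Uniformly on compact subsets of $\mathcal U$,*
$$\liminf_{t\to\infty}\frac1t\int_0^t\|\nabla\mathcal L(W(u))\|^2\,du\ \ge\ \Gamma:=\frac{4\lambda_r}{r}\Big(\ell_*-\sum_{i\le r}\lambda_i\Big)^2>0 .$$

Linearization at the optimum does not detect this threshold. Appendix D shows that the minimizers remain locally attracting for $\tau<(1+\lambda_H)/(1-\lambda_H)^2$. Between the two thresholds both outcomes attract open sets, so the scale condition in part 2 of Theorem 6.1 cannot simply be dropped.

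### 6.3 Convergence and Non-convergence of FedSC

**Theorem 6.3.** *In the setting of Theorem 6.1, fix $S,E,\sigma,\tau$ and an initialization $W^0$ with $p(W^0)\in\mathcal U$. Run FedSC, or its variant with contrast $f$, with $\eta=\tau S/(2EJ)$. Let $M^t$ be the table average without its DP noise.*

*For every $\varepsilon>0$ there are $c,C>0$ such that, for $J\ge C$ and $T\ge CJ$, with probability at least $1-CTe^{-cJ}$,*
$$\operatorname{dist}\big((W^t,M^t),\mathcal A\big)\le\varepsilon\qquad\text{for all } CJ\le t\le T .$$
*In the setting of Theorem 6.2(b), on the same event,*
$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L(W^t)\|^2\ge\Gamma-\varepsilon .$$
*On this event all local iterates lie in a fixed ball. Its radius and the constants $c,C$ do not depend on $J$, $T$, the partition of the data, the batch size or the number of views.*

#### 6.3.1 Comparison with the Existing Guarantee

For many clients, FedSC learns all $H$ features from almost every initialization if
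$$\eta E<\frac{S}{2J(1-\lambda_H)},$$
and it fails on an open set of initializations if the inequality is reversed and $\gamma>0$. With $\eta=1/\sqrt{TE}$, the condition reads $T>4E(J/S)^2(1-\lambda_H)^2$.

**Corollary 6.4.** *Fix $S$ and $E$. There are an encoder satisfying Assumptions 6.7–6.9 of Jing et al., a data distribution and an initialization with the following property. For $J$ identical clients, $T=E(J/S)^2$ and $\eta=1/\sqrt{TE}$, FedSC satisfies*
$$\frac1T\sum_{t=1}^T\mathsf E\|\nabla\mathcal L(W^t)\|^2\ge1-o(1)$$
*as $J\to\infty$ through multiples of $S$, uniformly in the batch size and the number of views $V$.*

*Proof.* Take $H=N=2$ and $\lambda_2=\frac14$. Then $\tau=2$, the echo spectrum is $1,\frac12,\frac14,-\frac14$, and $\Gamma=1$. Choose $W^0$ by part 2 of Theorem 6.1 and apply Theorem 6.3.

The cited assumptions require the output and its first two derivatives in the weights to be bounded. To meet them, compose the encoder with a smooth compactly supported map that is the identity on a large ball. This changes nothing on the event of Theorem 6.3. ∎

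The intermediate local iterates are within $\mathcal O(1/J)$ of the $W^t$ on that event, so the same bound holds for their averages. With full batches and $\sigma=0$, Theorem 6.10 of Jing et al. bounds this quantity by $\mathcal O(1/\sqrt T+1/V)$. Its hidden constant must therefore grow with $J/S$. The dependence lies in the constant $C_8$ of their Appendix B.5. For fixed $J$ and $T\to\infty$ we have $\tau\to0$, and there is no conflict.

#### 6.3.2 Sketch of Proof

The vector $M^kw_i$ evolves like a feature with eigenvalue $\ell_{i,k}$, up to terms with smaller powers of $M$. Determinants of $H$ such vectors therefore obey a triangular linear system, in which the determinant indexed by $I_*$ has the largest growth rate. Its asymptotic coefficient is a continuous function $\Phi$ of the state, and we take $\mathcal U=\{\Phi\ne0\}$.

Cramer's rule eliminates the features beyond $r$. A recurrence argument keeps $\Phi$ away from zero, so the first $r$ features survive. A Lyapunov function gives optimality below the threshold, and martingale concentration transfers the results to the algorithm. Full proofs are in Appendices A–C.

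## 7 Conclusion

A table of shared correlation matrices tolerates staleness up to $1/(\lambda_1-\lambda_H)$ in the model studied here. FedSC attains this limit. Beyond it, every contrast satisfying Assumption 4.2 has an attractor with the deficient rank (4).

The lower bound concerns methods that contrast against the table average. It does not apply to a server that discards old entries, and the positive result is limited to Assumption 4.1. We have not determined whether almost every initialization loses features at one fixed, sufficiently large $\tau$.

## 8 Impact Statements

This work is theoretical. It identifies a loss of features that cannot be seen from the rank of the aggregated correlation matrix, which may matter when monitoring federated systems.

## References

- Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- Brockett, R. W. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*, 146, 1991.
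- Chen, X., Yang, N., Wang, S., and Yuan, D. Understanding the robustness of distributed self-supervised learning frameworks against non-IID data. arXiv:2607.02447, 2026.
- Fiez, T. and Ratliff, L. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.
- Guo, Z. D., Avila Pires, B., Khetarpal, K., Schuurmans, D., and Dai, B. Representation learning via non-contrastive mutual information. arXiv:2504.16667, 2025.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- He, K., Fan, H., Wu, Y., Xie, S., and Girshick, R. Momentum contrast for unsupervised visual representation learning. *CVPR*, 2020.
- Hofbauer, J. A general cooperation theorem for hypercycles. *Monatsh. Math.*, 91, 1981.
- Jing, S., Yu, A., Zhang, S., and Zhang, S. FedSC: Provable federated self-supervised learning with spectral contrastive objective over non-i.i.d. data. *ICML*, 2024. arXiv:2405.03949.
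- Lipshutz, D. and Lipshutz, R. J. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170, 2026.
- Louizos, C., Reisser, M., and Korzhenkov, D. A mutual information perspective on federated contrastive learning. arXiv:2405.02081, 2024.
- Pehlevan, C., Sengupta, A. M., and Chklovskii, D. B. Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks? *Neural Computation*, 30, 2018.
- Schreiber, S. J. Criteria for $C^r$ robust permanence. *J. Differential Equations*, 162, 2000.
- Symes, W. W. The QR algorithm and scattering for the finite nonperiodic Toda lattice. *Physica D*, 4, 1982.

## A Proof of Theorem 6.1

### A.1 Additional Notations

Put $u_{i,k}=M^kw_i$ for $i\le N$ and $k<H$. For a set $I$ of such pairs, let
$$\ell(I)=\sum_{(i,k)\in I}\ell_{i,k},\qquad \deg I=\sum_{(i,k)\in I}k .$$
If $|I|=H$, let $\delta_I$ be the determinant of the vectors $u_a$, $a\in I$, in a fixed order. Write $\delta_*=\delta_{I_*}$ and $D=\deg I_*$. Every $H$-set $I\ne I_*$ has $\ell(I)\le\ell_*-\gamma$.

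For $s\ge1$ define
$$y_s(p)=\max\big\{|\delta_I(p)|/s^{H+2\deg I}:\ I\ne I_*,\ \deg I\le D\big\},$$
with $\max\emptyset=0$. Along the trajectory from $p$, define
$$\psi_p(t)=\exp\int_0^t\big(\ell_*-\operatorname{Tr}f(M)\big),\qquad b_s(t)=\frac{NH^2}{\tau s^2}\int_0^t\|W\|^2\Big(1+\frac{\|M\|}{s^2}\Big)^H .$$
A set *absorbs* another if all trajectories from the second lie in the first after a common finite time. By (3), $M(t)\succeq e^{-t/\tau}M(0)$, so the condition $M\succeq0$ is preserved.

### A.2 Lemmas

**Lemma A.1.** *Trajectories from a compact set are uniformly bounded, and some compact forward-invariant set $\mathcal X$ absorbs every compact set. If $\tau\ge\tau_1>0$, $m\ge1$ and $\|W(0)\|^2,\|M(0)\|\le m$, then $\|M(t)\|\le Cm$ for all $t$, where $C=C(f,H,\tau_1)$.*

*Proof.* Choose $c\in(1,\sup f)$ and $u_0>0$ with $f(u_0)=c$. The function $F(u)=\int_{u_0}^u(f-c)$ is convex, nonnegative and tends to infinity as $u\to\infty$. Convexity gives $uF'(u)\ge F(u)-F(0)$. For $Q=\|W\|^2+2\tau\operatorname{Tr}F(M)$,
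$$\dot Q=2\operatorname{Tr}(W\Lambda W^\top)-2c\|W\|^2-2\operatorname{Tr}(MF'(M))\le-aQ+2HF(0),$$
where $a=\min\{2(c-1),1/\tau\}$. This proves the first statement, with $\mathcal X=\{Q\le1+2HF(0)/a\}$.

Choose $u_1>u_0$ with $F(u_1)\ge\max\{1,F(0)\}$. By convexity, $F(ku)\ge kF(u)$ for $u\ge u_1$ and $k\ge1$. We may assume $m\ge u_1$, so that $m\le u_1F(m)$. Then
$$\operatorname{Tr}F(M(t))\le\frac m{2\tau}+HF(m)+\frac{HF(0)}{a\tau}\le kF(m)\le F(km)$$
for some $k=k(f,H,\tau_1)$. Hence all eigenvalues of $M(t)$ are at most $km$. ∎

**Lemma A.2.** *The limit $\Phi(p)=\lim_{t\to\infty}\delta_*(p_t)/\psi_p(t)$ exists and is continuous in $p$. It satisfies*
$$\Phi(p_t)=\psi_p(t)\Phi(p).\tag{5}$$
*For every $s\ge1$,*
$$y_s(p_t)\le\psi_p(t)\,e^{-\gamma t}(1+b_s(t))^D\,y_s(p),\tag{6}$$
$$\frac{|\Phi(p)-\delta_*(p)|}{s^{H+2D}}\le y_s(p)\int_0^\infty\gamma e^{-\gamma t}\big[(1+b_s(t))^{D+1}-1\big]\,dt.\tag{7}$$

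*Proof.* Since $f(M)$ commutes with $M$, the product rule and (3) give
$$\dot u_{i,k}=(\ell_{i,k}-f(M))u_{i,k}+\frac1\tau\sum_{m<k}\sum_j\big(w_j^\top M^{k-1-m}w_i\big)u_{j,m}.\tag{8}$$
By multilinearity,
$$\dot\delta_I=\big(\ell(I)-\operatorname{Tr}f(M)\big)\delta_I+\sum_{\deg I'<\deg I}c_{I,I'}\,\delta_{I'} .\tag{9}$$
The sum has at most $NH^2$ terms. Each arises by replacing some $(i,k)\in I$ by $(j,m)$ with $m<k$, and has coefficient $\pm\tau^{-1}w_j^\top M^{k-1-m}w_i$.

Put $v_I(t)=\delta_I(p_t)/(s^{H+2\deg I}\psi_p(t))$. The equation for $v_I$ has diagonal coefficient $\ell(I)-\ell_*$. Its other coefficients acquire a factor $s^{-2(k-m)}$, so their absolute values sum to at most $\dot b_s$.

For $d\le D$, let $Z_d(t)$ be the maximum of $e^{\gamma t}|v_I(t)|$ over $I\ne I_*$ with $\deg I\le d$. The set $I_*$ does not occur in the equations of these $v_I$. Variation of constants gives
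$$Z_d(t)\le y_s(p)+\int_0^t\dot b_sZ_{d-1},\qquad Z_{-1}=0 .$$
By induction $Z_d\le(1+b_s)^dy_s(p)$, which proves (6).

It follows that $|\dot v_{I_*}|\le\dot b_se^{-\gamma t}(1+b_s)^Dy_s(p)$. By Lemma A.1, $\dot b_s$ is bounded uniformly for $p$ in a compact set. So the limit exists locally uniformly and is continuous. Integration by parts gives (7). The identity $\psi_p(t+t')=\psi_p(t)\psi_{p_t}(t')$ gives (5). ∎

**Lemma A.3.** *Every invariant probability measure $\nu$ on $\mathcal Z=\{p\in\mathcal X:\Phi(p)=0\}$ satisfies $\int\operatorname{Tr}f(M)\,d\nu<\ell_*$.*

*Proof.* By the Poincaré and Birkhoff theorems, $\nu$-almost every $p$ is recurrent and has a time average of $\operatorname{Tr}f(M)$. It suffices to show that this average is below $\ell_*$.

Let $\mathcal K(t)$ be the span of all the $u_{i,k}$. By (8), the matrix $U$ with these columns satisfies $\dot U=-f(M)U+UB(t)$ for a continuous $B$. Hence $\mathcal K(t)=G(t)\mathcal K(0)$, where $\dot G=-f(M)G$ and $G(0)=I$.

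By Cayley–Hamilton, $\mathcal K(t)$ is invariant under $M(t)$, and so under $f(M(t))$. A basis $X(t)=G(t)X(0)$ therefore satisfies $\dot X=XB'(t)$ for a continuous $B'$. Thus $\mathcal K(t)=\mathcal K$ is constant.

For $v\perp\mathcal K$ we have $W^\top v=0$, so $M(t)v=e^{-t/\tau}M(0)v$. Recurrence forces $Mv=0$. With $d=\dim\mathcal K$,
$$\operatorname{Tr}f(M)=\operatorname{Tr}\big(f(M)|_{\mathcal K}\big)+(H-d)f(0).$$

Choose a $d$-set $I$ of least degree whose vectors form a basis of $\mathcal K$ at time $0$. The $d\times d$ determinants in $\mathcal K$ satisfy (9), with the trace taken on $\mathcal K$. Those of degree below $\deg I$ vanish initially and solve a closed linear system, so they vanish for all time. Therefore
$$\delta_I(p_t)=\delta_I(p)\exp\int_0^t\big(\ell(I)-\operatorname{Tr}(f(M)|_{\mathcal K})\big).$$
The integral tends to zero along the return times. So the time average of $\operatorname{Tr}f(M)$ is $\ell(I)+(H-d)f(0)$. This also holds for $d=0$, with $I=\emptyset$.

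Every entry indexed by $I_*$ is at least $\lambda_H>f(0)$. The average is thus below $\ell_*$ unless $I=I_*$. In that case the last display gives $\Phi(p)=\delta_*(p)\ne0$, contrary to $p\in\mathcal Z$. ∎

**Lemma A.4.** *The function $\Phi$ is not identically zero, and $\delta_*(p(W))\ne0$ for almost every $W$.*

*Proof.* Split $\mathbb R^H$ into coordinate blocks of sizes $n_1,\dots,n_r$. Let $B$ be block diagonal, each block having ones on its diagonal and superdiagonal and zeros elsewhere. Each block of $M=BB^\top$ is tridiagonal with nonzero off-diagonal entries. Let $w_i$ be the first coordinate vector of block $i$, which is a column of $B$. Then $w_i,\dots,M^{n_i-1}w_i$ is a basis of that block, so $\delta_*\ne0$.

Complete $W$ by the remaining columns of $B$, followed by zeros. Then $WW^\top=M$. So the polynomial $W\mapsto\delta_*(p(W))$ is nonzero, which proves the second claim.

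Now keep $M$ and instead set $w_i=0$ for $i>r$. A nonzero $\delta_I$ must use exactly $n_i$ pairs with first index $i$, and $I_*$ is the unique such set of least degree. Hence $y_1=0$, and (7) gives $\Phi=\delta_*\ne0$. ∎

### A.3 Construction of the Attractor

Set $\mathcal U=\{\Phi\ne0\}$, which is open and nonempty. By (5), the compact set $\mathcal Z$ is forward invariant.

There is $t_0>0$ with $\psi_p(t_0)>2$ for all $p\in\mathcal Z$. Otherwise, for each integer $n$ choose $p^{(n)}\in\mathcal Z$ with $\psi_{p^{(n)}}(n)\le2$. A weak limit of the occupation measures of these trajectories on $[0,n]$ is invariant and has $\int(\ell_*-\operatorname{Tr}f(M))\,d\nu\le0$. This contradicts Lemma A.3.

By compactness there is $\kappa>0$ such that $\psi_p(t_0)>2$ whenever $p\in\mathcal X$ and $|\Phi(p)|\le\kappa$. Let $\alpha>0$ be the minimum of $\psi_p(t)$ on $\mathcal X\times[0,t_0]$. For $p\in\mathcal X$, (5) yields
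$$|\Phi(p_{t_0})|\ge\min\{2|\Phi(p)|,\ \alpha\kappa\}.$$
Hence the compact set $\mathcal B=\{p\in\mathcal X:|\Phi(p)|\ge\alpha^2\kappa\}$ absorbs every compact subset of $\mathcal U$, including itself.

Let $\mathcal A=\bigcap_{t>0}\overline{\{p_{t'}:p\in\mathcal B,\ t'\ge t\}}$ be its $\omega$-limit set. This is a nonempty compact subset of $\mathcal B$ which the flow maps onto itself. It attracts $\mathcal B$ uniformly, and therefore every compact subset of $\mathcal U$.

On $\mathcal A$ the ratio $y_1/|\Phi|$ is bounded, and (5) and (6) give
$$\frac{y_1(p_t)}{|\Phi(p_t)|}\le e^{-\gamma t}(1+Ct)^D\frac{y_1(p)}{|\Phi(p)|}.$$
For every $t$, each point of $\mathcal A$ has the form $p_t$ with $p\in\mathcal A$. So $y_1=0$ on $\mathcal A$, and (7) gives $\delta_*=\Phi\ne0$ there.

Thus $\{u_a\}_{a\in I_*}$ is a basis, and in particular $w_1,\dots,w_r$ are independent. For $i>r$, Cramer's rule expresses the coordinates of $w_i$ in this basis as $\pm\delta_I/\delta_*$, where $I=(I_*\setminus\{a\})\cup\{(i,0)\}$. These sets differ from $I_*$ and have degree at most $D$. Hence $w_i=0$.

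Finally, a point of $\mathcal A$ has a bounded backward trajectory, so
$$M=\frac1\tau\int_{-\infty}^0e^{t/\tau}W(t)W(t)^\top dt .$$
If $Mv=0$, then $W^\top v=0$ as well. So $v$ is orthogonal to every $u_a$, and $v=0$. This proves $M\succ0$.

### A.4 Initializations

There are finitely many possible sets $I_*$. By Lemma A.4, almost every $\bar W$ has $\delta_*(p(\bar W))\ne0$ for all of them, and has $\bar W\bar W^\top\succeq\mu I$ for some $\mu>0$. Fix such a $\bar W$.

If $r=H$, then $D=0$, so (9) gives $\Phi=\delta_*$. This proves part 1.

For parts 2 and 3, start from $p=p(s\bar W)$. In part 2, $\tau$ is fixed and $s\to\infty$. In part 3, $s=1$ and $\tau\to\infty$, so that eventually $I_*=\{(1,k):k<H\}$ and $\gamma\to1-\lambda_2>0$. In both cases $y_s(p)$ and $\delta_*(p)/s^{H+2D}\ne0$ are eventually constant. It suffices to show that the integral in (7) tends to zero.

Lemma A.1 gives $\|M\|\le Cs^2$. Using the trace of the second equation in (3),
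$$b_s(t)\le\frac C{\tau s^2}\int_0^t\|W\|^2=\frac C{s^2}\Big(\operatorname{Tr}M(t)-\operatorname{Tr}M(0)+\frac1\tau\int_0^t\operatorname{Tr}M\Big)\le C'(1+t).$$

Now fix $t$ and let $a=f(e^{-t/\tau}s^2\mu)$. On $[0,t]$ we have $f(M)\succeq aI$, so $\|W(u)\|^2\le s^2\|\bar W\|^2e^{2(1-a)u}$. Therefore
$$b_s(t)\le\frac C\tau\int_0^te^{2(1-a)u}\,du .$$
In part 2, $a\to\infty$. In part 3, $a\ge f(0)$ and $\tau\to\infty$. Either way $b_s(t)\to0$, and dominated convergence completes the proof. ∎

## B Proof of Theorem 6.2

### B.1 Below the Threshold

Here $r=H$. On $\mathcal A$ the last $N-H$ columns vanish, so we drop them and treat $W$ and $\Lambda$ as $H\times H$ matrices, with $W$ invertible. Write $W=OY$, with $O$ orthogonal and $Y$ upper triangular with positive diagonal. Put $A=O^\top MO$ and $\Omega=O^\top\dot O$. Then (3) becomes
$$\Omega+\dot YY^{-1}=Y\Lambda Y^{-1}-A,\qquad \dot A=A\Omega-\Omega A+(YY^\top-A)/\tau .$$
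The first equation gives $\dot Y_{ii}/Y_{ii}=\lambda_i-A_{ii}$, and $\Omega_{ij}=-\Omega_{ji}=A_{ij}$ for $i<j$. Define
$$\mathcal E=\tau\|A-\Lambda\|^2+\|Y\|^2-2\sum_i\lambda_i\log Y_{ii}.$$
With $\Delta_{ij}=\lambda_i-\lambda_j$, its nonconstant parts have derivatives
$$\begin{aligned}
\tfrac d{dt}\,\tau\|A\|^2&=2\operatorname{Tr}(AYY^\top)-2\|A\|^2,\\
\tfrac d{dt}\,\|Y\|^2&=2\sum_{i,j}\lambda_jY_{ij}^2-2\operatorname{Tr}(AYY^\top),\\
\tfrac d{dt}\big(-2\tau\operatorname{Tr}(\Lambda A)\big)&=4\tau\sum_{i<j}\Delta_{ij}A_{ij}^2-2\sum_{i,j}\lambda_iY_{ij}^2+2\operatorname{Tr}(\Lambda A),\\
\tfrac d{dt}\Big(-2\sum_i\lambda_i\log Y_{ii}\Big)&=-2\|\Lambda\|^2+2\operatorname{Tr}(\Lambda A).
\end{aligned}$$
Adding them gives
$$\dot{\mathcal E}=-2\|A-\Lambda\|^2+4\tau\sum_{i<j}\Delta_{ij}A_{ij}^2-2\sum_{i<j}\Delta_{ij}Y_{ij}^2\le-2\big(1-\tau(1-\lambda_H)\big)\|A-\Lambda\|^2 .$$

Take a point maximizing $\mathcal E$ on $\mathcal A$. Its backward trajectory lies in $\mathcal A$, so $\mathcal E$ is constant on it and $A\equiv\Lambda$. Then $\Omega=0$ and $YY^\top=\Lambda$, which forces $Y=\Lambda^{1/2}$.

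But $(A,Y)=(\Lambda,\Lambda^{1/2})$ is the unique global minimizer of $\mathcal E$. So every point of $\mathcal A$ has this form, and $W^\top W=\Lambda$. By (2), this proves (a).

### B.2 Above the Threshold

The bound on $\mathcal L-\min\mathcal L$ follows from (2), since $w_i=0$ for $i>r$.

On $\mathcal A$, let $K$ be the Gram matrix of $w_1,\dots,w_r$, with orthonormal eigenvectors $v_a$ and eigenvalues $\kappa_a$. Let $\Lambda_r=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $d_a=v_a^\top\Lambda_rv_a\ge\lambda_r$. Since $\nabla\mathcal L=2W(W^\top W-\Lambda)$,
$$\|\nabla\mathcal L\|^2=4\sum_a\kappa_a\|(K-\Lambda_r)v_a\|^2\ge4\lambda_r\sum_a(\kappa_a-d_a)_+^2\ge\frac{4\lambda_r}r\Big(\|W\|^2-\sum_{i\le r}\lambda_i\Big)_+^2 .\tag{10}$$

Consider trajectories from a compact subset of $\mathcal U$. They approach $\mathcal A$ uniformly, so (10) holds along them up to a uniform $o(1)$. By (3) and (5),
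$$\frac d{dt}\big(\log|\Phi|-\tau\operatorname{Tr}M\big)=\ell_*-\|W\|^2 .$$
The bracket is uniformly bounded, because the trajectories are absorbed by $\mathcal B$. So the time average of $\|W\|^2$ tends to $\ell_*$ uniformly. Jensen's inequality applied to (10) proves (b). ∎

## C Proof of Theorem 6.3

Let $h=2\eta E=\tau S/J$ and $p^t=(W^t,M^t)$. Write $\mathbf F$ for the vector field of (3), which is locally Lipschitz.

**Choice of constants.** Choose $\rho\in(0,1)$ such that the closed $\rho$-neighborhood $\mathcal C$ of $\mathcal A\cup\{p(W^0)\}$ lies in $\mathcal U$. We may assume $\varepsilon\le\rho$. Choose $\varrho$ such that all trajectories from $\mathcal C$ have norm at most $\varrho-2$.

Choose $t_1$ such that $\operatorname{dist}(p_t,\mathcal A)\le\varepsilon/2$ for all $p\in\mathcal C$ and $t\ge t_1$. In the setting of Theorem 6.2(b), also require the time average of $\|\nabla\mathcal L\|^2$ over $[0,t]$ to be at least $\Gamma-\varepsilon/4$ for such $p$ and $t$. Set $n=\lceil t_1/h\rceil=\mathcal O(J)$.

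Let $t_{\rm ex}$ be the first round with $\|p^t\|>\varrho-1$. A small constant $\delta>0$ will be fixed below.

**The table.** Let $P_j^t$ be the noise-free part of entry $j$ after the refresh in round $t$, so that $M^t=J^{-1}\sum_jP_j^t$. These matrices are uniformly bounded for $t\le t_{\rm ex}$.

Conditionally on the client schedule, the noise in $\bar R_{-j}$ has Gaussian entries of variance $\sigma^2/(J-1)$. Except with probability $CTe^{-cJ}$, its norm is at most $\delta$ for all sampled clients in all rounds. On that event, for $2\le t\le t_{\rm ex}$,
$$\bar R_{-j}=M^{t-1}+\mathcal O(\delta+1/J).$$

**One round.** Write the mini-batch estimates at local step $e$ as $\hat R_j=W\hat C_{j,e}W^\top$ and $\hat R_j^+=W\hat C_{j,e}^+W^\top$. The matrices $\hat C_{j,e}$ and $\hat C^+_{j,e}$ are symmetric and bounded. For a uniformly chosen client their means are $I$ and $\Lambda$. The stochastic gradient of (1) is
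$$-2W\hat C^+_{j,e}+2q\hat R_jW\hat C_{j,e}+(1-q)(\bar R_{-j}+\bar R_{-j}^\top)W\hat C_{j,e}.$$
For FedSC and for the variant with contrast $f$, the gradient therefore equals
$$-2W\hat C^+_{j,e}+2f(M^{t-1})W\hat C_{j,e}+\mathcal O(\delta+1/J).$$
Local iterates move by $\mathcal O(h)$, so for large $J$ they stay in the ball of radius $\varrho$. Hence
$$\begin{aligned}
W^t-W^{t-1}&=\frac h{SE}\sum_{j\in\mathcal J^t}\sum_e\big(W^{t-1}\hat C^+_{j,e}-f(M^{t-1})W^{t-1}\hat C_{j,e}\big)+\mathcal O\big(h(\delta+h)\big),\\
M^t-M^{t-1}&=\frac h{\tau S}\sum_{j\in\mathcal J^t}\big(P_j^t-P_j^{t-1}\big).
\end{aligned}$$
The set $\mathcal J^t$ is uniform and independent of the past. So the two main terms have conditional mean exactly $h\mathbf F(p^{t-1})$, whatever the partition. We obtain
$$p^t=p^{t-1}+h\big(\mathbf F(p^{t-1})+\xi^t+\mathcal O(\delta+h)\big),\tag{11}$$
where $h\xi^t$ is the centered main term. Set $\xi^t=0$ for $t>t_{\rm ex}$. The $\xi^t$ are then bounded martingale differences.

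**Tracking the flow.** Since $nh^2=\mathcal O(1/J)$, the maximal Azuma–Hoeffding inequality and a union bound give
$$\Big\|h\sum_{i=t+1}^{t+k}\xi^i\Big\|\le\delta\qquad\text{for all } t\ge1,\ k\le2n,\ t+k\le T,$$
except with probability $CTe^{-cJ}$.

In round 1, $M^1$ is an average of $J$ independent bounded matrices and has mean $W^0(W^0)^\top$. Also $W^1=W^0+\mathcal O(h)$. By Hoeffding's inequality, $p^1\in\mathcal C$ except with probability $Ce^{-cJ}$. We work on the intersection of these events.

Suppose $p^t\in\mathcal C$ and $t<t_{\rm ex}$. The discrete Gronwall inequality applied to (11) gives
$$\|p^{t+k}-(p^t)_{kh}\|\le C_1(\delta+h)\tag{12}$$
for $k\le2n$ and $t+k\le\min\{T,t_{\rm ex}\}$. Here $C_1$ does not depend on $\delta$ or $J$.

Take $\delta$ small and $J$ large, so that the right side is at most $\varepsilon/2$. Then (12) rules out an exit during this window. It also places $p^{t+k}$ within $\varepsilon$ of $\mathcal A$ for $n\le k\le2n$. In particular, $p^{t+n}\in\mathcal C$. Induction over $t=1,1+n,1+2n,\dots$ proves the distance bound and the boundedness claim.

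**The error floor.** The function $\|\nabla\mathcal L\|^2$ is Lipschitz on the ball of radius $\varrho$. After decreasing $\delta$ and increasing $J$, (12) shows that its average over each complete block of $n$ rounds is at least $\Gamma-\varepsilon/2$. Fewer than $n$ rounds lie outside complete blocks. For $T\ge2\Gamma n/\varepsilon$, the overall average is at least $\Gamma-\varepsilon$. ∎

## D Local Stability of the Minimizers

Let $f(u)=u$, and linearize (3) at $W=[\Lambda_H^{1/2},0]$, $M=\Lambda_H$, where $\Lambda_H=\operatorname{diag}(\lambda_1,\dots,\lambda_H)$. The columns $j>H$ contribute the eigenvalues $\lambda_j-\lambda_i<0$ for $i\le H$.

For $i,j\le H$, let $e_{ij}/\sqrt{\lambda_j}$ and $m_{ij}$ be the perturbations of $W_{ij}$ and $M_{ij}$. Then
$$\dot e_{ij}=(\lambda_j-\lambda_i)e_{ij}-\lambda_jm_{ij},\qquad \tau\dot m_{ij}=e_{ij}+e_{ji}-m_{ij}.$$
For $i=j$ the characteristic polynomial is $\tau\zeta^2+\zeta+2\lambda_i$. For $i<j$ it is
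$$\zeta\big(\tau\zeta^2+\zeta+\lambda_i+\lambda_j-\tau(\lambda_i-\lambda_j)^2\big).$$
The $H(H-1)/2$ zero roots correspond to rotations along the manifold of minimizers. All other roots have negative real part exactly when $\tau<(1+\lambda_H)/(1-\lambda_H)^2$. In that range the manifold is normally hyperbolic and attracts a neighborhood of itself.
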